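# Causal Discovery for General Binary Data Reduces to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal order is known, learning a binary Bayesian network amounts to one regression per node. When it is unknown, existing guarantees require a search that is exponential in the degree, a special condition that reveals the order, or a global optimum of a nonconvex program. We show that after one number per edge is randomly perturbed, and under an overlap condition, the Markov equivalence class can be found with polynomially many calls to any regression algorithm that learns the true mechanisms. The mechanisms may contain interactions of every order, the degrees may be linear in the number of nodes, and the regression algorithm may behave arbitrarily when misspecified. The only graphical requirement is that covered edges enter nodes of bounded in-degree. For logistic mechanisms of interaction order $k$ we remove this requirement too. This gives a polynomial-time algorithm on every DAG, which recovers the exact parents of each node that has at least $k+2$ of them.

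## 1 Introduction

Directed acyclic graphs (DAGs) describe how each variable in a system arises from its direct causes. Finding the sparsest DAG for a distribution is NP-hard even with unlimited data (Chickering et al., 2004). For binary data, Deng and Aragam (2025) showed that every variable order gives a logistic structural equation model with higher-order interactions, and that the sparsest such models are the global minimizers of a differentiable program. That program is nonconvex and has $p2^p$ parameters. On large graphs they use a heuristic based on flexible regression, and they leave open the design of scalable algorithms with guarantees.

Learning the mechanisms is already a supervised learning problem, so no method can be expected to handle all of them efficiently. The natural question is therefore a relative one: *if the mechanisms can be learned by regression when the order is known, can the graph be learned when it is not?*

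The obstacle is misspecification. Regressing a node on a set that contains a child, or omits a parent, usually leaves the model class. The fitted function can then be meaningless, and in high dimensions there is no general test that detects this (cf. Shah and Peters, 2020).

We overcome this with a property of the 0/1 parametrization. The coefficient of $x_i$ in any equation has no effect on the subpopulation $\{X_i=0\}$. A predictor trained there is thus independent of that coefficient, however badly it fits. We construct statistics of the predictor that vanish at a true sink and are strictly monotone in the coefficient in the cases we must exclude. A random coefficient is unlikely to land near their zero.

Our contributions are as follows:

1. We reduce structure learning in perturbed binary networks to well-specified regression, for an arbitrary class of mechanisms (Theorem 1). We assume no faithfulness, minimum edge strength or likelihood gap.
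2. For logistic mechanisms of fixed interaction order, we give a polynomial-time algorithm with no restriction on the DAG (Theorem 2).
3. We derive polynomial-time algorithms for kernel models, models with unknown link functions, and dense networks with random weights (Section 4.3).

## 2 Related work

**Structure learning for discrete data.** The PC algorithm uses $p^{O(d)}$ tests at degree $d$ (Spirtes et al., 2000). Faithfulness is generic (Meek, 1995), but its quantitative form is restrictive (Uhler et al., 2013). Other methods use incoherence conditions (Barik and Honorio, 2018), entropy conditions (Gao and Aragam, 2021), or a leaf criterion based on discrete scores (Vo et al., 2026). Our treatment of low-degree nodes adapts the removable variables of Mokhtarian et al. (2024), who assume reliable conditional independence tests.

**Logistic DAG models.** These models are not closed under reordering (Heckerman, 1998). Ye et al. (2022) and Deng, Lee and Aragam (2026) analyze global minimizers of penalized likelihoods. The latter prove finite-sample guarantees under a likelihood gap between orders. Neither work shows that the minimizer can be computed efficiently.

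**Sources of our tools.** Undirected models of order $k$ are learnable in time $p^{O(k)}$ (Klivans and Meka, 2017), including dense random models (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2024). There, every nodewise regression is well specified. We borrow from the last two papers the idea of requiring overlap only at typical points. Our balance statistic is that of interaction screening (Vuffray et al., 2016) and covariate balancing (Imai and Ratkovic, 2014). Comparing predictors across subpopulations follows invariant prediction (Peters et al., 2016). The perturbation model is a form of smoothed analysis (Spielman and Teng, 2004).

## 3 Preliminaries

Let $G$ be a DAG on $V=[p]$ with parent sets $\mathrm{PA}(j)$. Fix a topological order $\prec$, used only in the analysis. The vector $X\in\{0,1\}^p$ is Markov to $G$, with
$$P(X_j=1\mid X_{\mathrm{PA}(j)})=q_j(X)=\sigma(f_j(X)),\qquad \sigma(t)=1/(1+e^{-t}).$$
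Each $f_j$ is a linear combination of monomials $B^S(x)=\prod_{i\in S}x_i$ with $S\subseteq \mathrm{PA}(j)$. Its degree is the *interaction order*. An edge $i\to j$ is *covered* if $\mathrm{PA}(j)=\mathrm{PA}(i)\cup\{i\}$ (Chickering, 1995).

The algorithm is given an integer $s\ge1$ and a size parameter $L\ge\max(p,8)$. Put $K=L^s$. A node is *heavy* if it has more than $s$ parents. We use four thresholds
$$\alpha=K^{-c_1},\quad \beta=K^{-c_2},\quad \epsilon=K^{-c_3},\quad \zeta=K^{-c_4},$$
where $c_1,\dots,c_4$ are universal constants, each sufficiently large given the preceding ones.

**Assumption 1 (One random number per edge).** The variables $\theta_{ij}$, one for each edge $i\to j$, are independent and uniform on $[-1,1]$. Each $f_j$ is a continuously differentiable function of $(\theta_{ij})_{i\in\mathrm{PA}(j)}$, with
$$x_i/L\le \partial f_j(x)/\partial\theta_{ij}\le x_i .$$

The basic example is
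$$f_j(x)=f_j^0(x)+\rho\sum_{i\in\mathrm{PA}(j)}\theta_{ij}x_i,\qquad 1/L\le\rho\le1, \tag{1}$$
where an adversary chooses $G$ and the functions $f_j^0$ of $x_{\mathrm{PA}(j)}$. Throughout, $P$ and $\mathbb E$ refer to the law of $X$ given $\theta$.

**Definition 1 (Overlap).** The vector $\theta$ is *regular* if, for each $j$, we have $P(X_j=1\mid X_{-j})\in[1/L,1-1/L]$ outside an event of $P$-probability at most $\zeta$.

**Definition 2 (Regression algorithm).** Let $\mathcal F$ be a class of functions $\{0,1\}^p\to[0,1]$. A *regression algorithm* for $\mathcal F$ receives $\eta>0$ and independent pairs $(x,y)$, and returns a function $h$. If $x\sim D$ for any distribution $D$ and $y\sim\mathrm{Bernoulli}(q(x))$ for some $q\in\mathcal F$, then $\mathbb E_D|h-q|\le\eta$ with probability at least $1-\eta$. Its *cost* $R(\eta)$ bounds the sample size, the running time and the time to evaluate $h$. On other inputs only the cost bound is required.

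## 4 General binary data: A reduction to regression

### 4.1 Arbitrary mechanisms

Call an output $\widehat G$ *correct* if it is Markov equivalent to $G$ and gives every heavy node its true parents.

**Theorem 1.** *Suppose Assumption 1 holds and no covered edge enters a heavy node. Suppose that, for every $\theta$, all $q_j$ lie in a class with a regression algorithm of cost $R$. There is an algorithm with time and sample size*
$$L^{O(s)}\,R\big(L^{-O(s)}\big)$$
*such that the probability that $\theta$ is regular and the output is not correct is at most $1/L$. Moreover, almost surely a correct output has the fewest edges among all DAGs to which $P$ is Markov.*

The algorithm thus finds a graph in the minimal equivalence class $\mathcal E_{\min}$ of Deng and Aragam (2025).

**Remark 1.** The graphical condition does not bound degrees. Fully connected layered graphs with all widths at least two have no covered edges. Random DAGs also satisfy it with small $s$. If each forward edge is present independently with probability $\pi\le1/2$, the expected number of covered edges entering heavy nodes is
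$$\sum_{i<j}\pi(1-\pi)^{j-i-1}\sum_{d\ge s}\binom{i-1}{d}\pi^{2d}(1-\pi)^{2(i-1-d)}\le\sum_{d\ge s}\frac{\pi^{d-1}}{(2-\pi)^{d+1}}\le\pi^{s-1},$$
uniformly in $p$.

### 4.2 Bounded interaction order

**Theorem 2.** *Let $G$ be any DAG. Suppose (1) holds, where each $f_j^0$ has degree at most $k\ge 1$ and coefficients of absolute value at most $L$. Let $L\ge2^k$ and $s=k+1$. There is an algorithm with time and sample size $L^{O(k)}$ for which the conclusions of Theorem 1 hold.*

This goes beyond Markov equivalence. All complete DAGs are Markov equivalent, yet the algorithm recovers the causal order of a complete DAG except among its first $k+2$ nodes.

### 4.3 Examples

**Proposition 1.** *Suppose that for every $i$,*
$$\mathbb E\exp(f_i(X)^2/\lambda^2)\le L^3,\qquad \sum_j\max_x\big(f_j|_{x_i=1}-f_j|_{x_i=0}\big)^2\le\lambda^2.$$
*Then $\theta$ is regular provided $\log L\ge Cs(1+\lambda^2)$, for a universal constant $C$.*

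For fixed $s$ and $\lambda$, the following families are therefore learnable in polynomial time under these two conditions. The first two use the graphical condition of Theorem 1.

- **Kernel models.** In (1), let each $f_j^0$ have norm at most $L$ in the Hilbert space of an efficiently computable kernel bounded by one. Interactions of all orders may be present. Norm-constrained logistic regression, with the linear kernel added, has polynomial cost by the Rademacher bound (Bartlett and Mendelson, 2002) and Pinsker's inequality.
- **Unknown links.** Let $q_j=g_j(h_j)$ satisfy Assumption 1, where $h_j$ has fixed degree and coefficients at most $L$, and $g_j$ is unknown, increasing and $L$-Lipschitz. Kakade et al. (2011) give a regression algorithm of polynomial cost for such single-index models.
- **Dense logistic models.** On any DAG of maximum total degree $d$, take $f_j^0=0$ and $\rho=d^{-1/2}$. For each $x$, $f_j(x)$ is 1-sub-Gaussian in $\theta_{\cdot j}$, and the law of the parents does not depend on $\theta_{\cdot j}$. By Markov's inequality, both conditions hold with $\lambda=2$ with probability at least $1-2p/L^3$. Theorem 2 applies, although the total weight at a node can be of order $\sqrt p$.

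**Remark 2.** The perturbation cannot be dropped. Let $X_0$ be uniform, and let $X_1,\dots,X_d$ be conditionally independent with logit $X_0/d$. Draw $X_{d+1}$ from the posterior of $X_0$ given $X_1,\dots,X_d$, whose logit is affine. The joint law is invariant under exchanging nodes $0$ and $d+1$. For $d\ge2$, two inequivalent first-order networks therefore have the same law. This is the tied-weight construction of Hinton et al. (2006).

## 5 Structure learning by recursive removal

The algorithm starts with $W=V$. In each round it applies the tests below to every $v\in W$. A node is *accepted* with a set $N$ if it passes the local test, or passes both the closure test and the head test. The accepted node with the smallest label is assigned the parents $N$ and removed from $W$. If no node is accepted, the algorithm stops and fails.

**Notation.** Write $\varphi^{S\to\xi}$ for $\varphi$ with $x_S$ set to $\xi$. Let $\partial_i\varphi=\varphi^{i\to1}-\varphi^{i\to0}$ and $\|\varphi\|=\mathbb E|\varphi(X)|$. We omit braces around singletons. A *weight* is a function with values in $[1+1/(2L),2L]$. The balance statistic is
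$$T_v(w,\varphi)=\mathbb E[(X_vw(X)-1)\varphi(X)].$$
It vanishes if $1/w=P(X_v=1\mid X_C)$ and $\varphi$ is a function of $x_C$. Let $\Gamma(a,b\mid C)$ be the largest absolute log odds ratio of $X_a$ and $X_b$ given a value of $X_C$. Every norm, balance statistic and $\Gamma$ below is estimated to accuracy $\zeta$ from fresh samples.

**Regression calls.** The call $\mathrm{Reg}(a,C)$ regresses $X_a$ on $X_C$ with accuracy $\zeta$, setting all other inputs to zero. It clips the prediction to $I=[1/(2L),1-1/(2L)]$ and returns the reciprocal, which is a weight. The call $\mathrm{Reg}^b(a,C)$ does the same using only samples with $X_b=0$. Every call uses fresh samples.

**Local test.** Search for a set $N\subseteq W\setminus v$ with $|N|\le s$ such that:

- (L1) $\Gamma(v,i\mid N)\le\epsilon$ for all $i\in W\setminus(N\cup v)$;
- (L2) $\Gamma(v,z\mid C)\ge\alpha$ for all $z\in N$ and $C\subseteq N\setminus z$;
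- (L3) $\Gamma(a,b\mid C\cup v)\ge\epsilon$ for all distinct $a,b\in N$ and $C\subseteq N\setminus\{a,b\}$.

**Closure test.** Compute $\tilde w=\mathrm{Reg}(v,W\setminus v)$, and put
$$N=\{z:\|\partial_z\tilde w\|\ge2\alpha\},\qquad U=N\cup v,\qquad w=\mathrm{Reg}(v,N).$$
For every $i\in W\setminus v$, compute $u_i=\mathrm{Reg}^i(v,W\setminus\{v,i\})$. Require:

- (C1) $|N|>s$, and $\|\partial_zw\|\ge2\alpha$ for all $z\in N$;
- (C2) $\|(1-X_i)(w-u_i)\|\le\epsilon$ for all $i\in W\setminus U$;
- (C3) $|T_v(w,X_i)|\le\epsilon$ for all $i\in W\setminus v$, and $|T_v(w,\partial_zw)|\le\epsilon$ for all $z\in N$.

This test will certify that $U$ contains all remaining parents of its last node. The head test then decides whether that last node is $v$.

**Head test for Theorem 1.** Let $A_z(w,g)=w^{z\to0}+g^{v\to1}\partial_zw$, which averages $w$ over $x_z$ using the probability $g$. For distinct $z,b\in N$, form the weights
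$$\bar w_z=A_z\big(w,\,1/\mathrm{Reg}(z,U\setminus z)\big),\qquad \bar w_{z,b}=A_z\big(w^{b\to0},\,1/\mathrm{Reg}^b(z,U\setminus\{z,b\})\big).$$
Require:

- (H1) $|T_v(w,\partial_b\bar w_z)|\le\epsilon$ for all such $z,b$;
- (H2) $|T_v(\bar w_{z,b},X_b)|\ge\alpha$ for all such $z,b$;
- (H3) no ordered pair $(a,b)$ is separated in $U$, or in $U\setminus z$ for any $z\in N$.

Here distinct $a,b\in U'$ are *separated in $U'$* if the relevant row below holds, with $C=U'\setminus\{a,b\}$.

| Case | Fit | Condition |
|---|---|---|
| $a=v$ | $r=\mathrm{Reg}^b(a,C)$ | $\lvert T_a(r,X_b)\rvert\le\epsilon$ |
| $b=v$ | $r=\mathrm{Reg}(a,C)$ | $\lvert T_a(r,X_b)\rvert\le\epsilon$ |
| $v\in C$ | $r=\mathrm{Reg}^b(a,C)$ | $\lVert\partial_vr\rVert\ge2\alpha$ and $\lvert T_a(r,\partial_vr)\rvert\le\epsilon$ |

**Head test for Theorem 2.** Here $\mathrm{Reg}$ is logistic regression over polynomials of degree at most $k$ with coefficients at most $L^2$ in absolute value. Let $\mathrm{sp}(t)=\log(1+e^t)$ and $\Lambda=\log(2L-1)$, and write $\bar g$ for $g$ clipped to $[-\Lambda,\Lambda]$.

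For each $z\in N$, let $g$ be the polynomial fitted by $\mathrm{Reg}^v(z,N\setminus z)$, and let $\ell=-\log(w^{z\to1}-1)$. Reject $v$ if, for some $z$,
$$\|g-\bar g\|\le\epsilon\quad\text{and}\quad |T_z(1+e^{-\bar g},(1-X_v)\varphi)|\le\epsilon\ \text{ for all }\varphi. \tag{2}$$
Here $\varphi$ ranges over the monomials of degree at most $k$ in $x_{N\setminus z}$ and the functions $\mathrm{sp}(\ell+t)$ with $t\in\epsilon\mathbb Z\cap[-2,2]$.

## 6 Conclusion

Under overlap and one random perturbation per edge, an unknown causal order costs only a polynomial overhead over regression. This holds for every learnable class of mechanisms when covered edges enter low-degree nodes, and for every DAG when the mechanisms are logistic of bounded order.

Several limitations remain. The exponents are large and have not been optimized. Overlap excludes nodes that are almost determined by many strongly coupled children. We do not know whether the covered-edge condition is necessary for general classes. Finally, our algorithm reaches the same target as the differentiable program, but we prove nothing about gradient descent on that program.

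## Appendix A: Preliminary technical results

We write $A\lesssim B$, or $A=O^*(B)$, if $|A|\le K^cB$ for a universal $c$ that does not depend on $c_1,\dots,c_4$. All functions to which we apply Lemma 1 are $O^*(1)$ pointwise.

**Lemma 1.** *Let $\theta$ be regular.*

*(a) If $0\le\varphi\le1$, then $\mathbb E\varphi^{S\to\xi}\le(2L)^{|S|}\big(\mathbb E[\varphi\mathbf 1\{X_S=\xi\}]+\zeta\big)$.*

*(b) For $j\notin C$, we have $P(X_j=1\mid X_C)\in I$ outside an event of probability $2\zeta$. If $|C|\le s+2$, this holds everywhere.*

For $|S|\le s+2$, part (a) has three consequences. Each event $\{X_S=\xi\}$ has probability $\gtrsim1$. Restriction satisfies $\|\varphi^{S\to\xi}\|\lesssim\|\varphi\|+\zeta$. If $\varphi$ does not involve $x_S$, then $\|\varphi\|\lesssim\|\varphi\mathbf 1\{X_S=\xi\}\|+\zeta$.

The next lemma is the source of all our control over misspecified regressions.

**Lemma 2.** *Fix distinct nodes $v,i$, an edge $e$, and $\delta\ge\zeta$. Let $u$ be a possibly random function, called the anchor, that is independent of $\theta_e$ given the other coordinates of $\theta$. Call a weight $w$ anchored if it involves neither $x_v$ nor $x_i$ and $\|(1-X_i)(w-u)\|\le\delta$.*

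*(a) Suppose $e$ joins $v$ and $i$, in either direction. The probability that $\theta$ is regular and some anchored $w$ has $|T_v(w,X_i)|\le\delta$ is $O^*(\delta)$.*

*(b) Suppose $e=(i\to z)$ and $v\prec z$. The probability that $\theta$ is regular and some anchored $w$, involving only nodes $\preceq z$, has $\|\partial_zw\|\ge\beta$ and $|T_v(w,\partial_zw)|\le\delta$ is $O^*(\delta/\beta^2)$.*

Write $\mathrm{PA}_W(j)=\mathrm{PA}(j)\cap W$. Call $v$ *locally removable* in $W$ if its neighbor set $N$ in the induced graph $G[W]$ has size at most $s$, and every child $z\in W$ of $v$ satisfies
$$\mathrm{PA}_W(z)=\{a\in N\cup v:a\prec z\}.$$
Call $v$ *removable* if it is locally removable or is a heavy sink of $G[W]$. Every sink is removable. The *canonical sequence* starts at $W=V$ and repeatedly deletes the removable node with the smallest label. It does not depend on $\theta$.

**Lemma 3.** *For each $W$ in the canonical sequence, $X_W$ is Markov to $G[W]$, and every heavy node in $W$ has all its parents in $W$. Assigning to each deleted node its current neighbors as parents gives a correct output.*

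**Lemma 4.** *In the setting of Theorem 2, fix a heavy node $v$, a parent $z$, and $\delta\ge\zeta$. Put $N=\mathrm{PA}(v)$ and $F=f_v^{z\to1}$. Call $g$ a rival if it is a polynomial of degree at most $k$ in $x_{N\setminus z}$, with coefficients at most $L^2$, that satisfies (2) with $\delta$ in place of $\epsilon$, with $F$ in place of $\ell$, and for all $t\in[-2,2]$. The probability that $\theta$ is regular and a rival exists is at most $L^{-4}+O^*(\sqrt\delta)$.*

## Appendix B: Proofs

### B.1 Proof of Lemma 1

(a) Write $x^{\oplus S}$ for $x$ with the coordinates in $S$ flipped. Outside a set of probability $\zeta$, we have $P(x)\le LP(x^{\oplus j})$. Hence $\mathbb E\psi(X^{\oplus j})\le L\,\mathbb E\psi+\zeta$ whenever $0\le\psi\le1$. Iterating gives
$$\mathbb E\psi(X^{\oplus S'})\le L^{|S'|}(\mathbb E\psi+\zeta).$$
Take $\psi=\varphi\mathbf 1\{x_S=\xi\}$ and sum over $S'\subseteq S$.

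(b) Suppose $P(X_j=1\mid X_C)\notin I$. By Markov's inequality, given $X_C$, the full conditional probability lies outside $[1/L,1-1/L]$ with probability at least $1/2$. This gives the first claim. The second follows because, by (a), each value of $X_C$ has probability greater than $2\zeta$. ∎

### B.2 Proof of Lemma 2

Condition on $u$ and on the other coordinates of $\theta$, so that $\theta_e$ is still uniform. If $e$ enters node $j$, and a dot denotes the derivative in $\theta_e$, then
$$\frac{d}{d\theta_e}\log P(x)=\dot f_j(x)\,(x_j-q_j(x)). \tag{3}$$
As $\theta_e$ ranges over $[-1,1]$, both $P(x)$ and $q_j(1-q_j)$ therefore change by a factor of at most $e^2$.

Let $t<t'$ be two values at which the event occurs, with witnesses $w$ and $w'$. Both are close to $u$ on $\{X_i=0\}$, and neither involves $x_i$. Lemma 1 gives $\|w-w'\|\lesssim\delta$ and, in case (b), $\|\partial_z(w-w')\|\lesssim\delta$. So the statistic formed with the single function $w$ is $O^*(\delta)$ at both $t$ and $t'$. We now bound its derivative using (3).

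If $e=(i\to v)$, then $\mathbb EX_i$ is constant, and the derivative is
$$\mathbb E[X_iX_v\,w\,\dot f_v(1-q_v)]\ge L^{-1}\mathbb E[X_iq_v(1-q_v)]\gtrsim1.$$
If $e=(v\to i)$, then $\dot f_i$ vanishes when $x_v=0$, and the derivative is
$$\mathbb E[X_iX_v(w-1)\dot f_i(1-q_i)]\ge(2L^2)^{-1}\mathbb E[X_vq_i(1-q_i)]\gtrsim1.$$
In case (b), the integrand $(x_vw-1)\partial_zw$ involves only nodes $\preceq z$, and its difference in $x_z$ is $x_v(\partial_zw)^2$. Conditioning on the predecessors of $z$ shows that the derivative is
$$\mathbb E[\dot f_z\,q_z(1-q_z)X_v(\partial_zw)^2]\ge L^{-1}\mathbb E[X_iX_v\,q_z(1-q_z)(\partial_zw)^2]\gtrsim\beta^2 .$$
The last step uses Lemma 1 and the fact that $\partial_zw$ involves neither $x_i$ nor $x_v$.

Each lower bound holds at the regular value $t$, and hence on all of $[-1,1]$ up to a constant. Thus $t'-t\lesssim\delta$ in case (a), and $t'-t\lesssim\delta/\beta^2$ in case (b). This bounds the diameter of the set of bad values. ∎

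### B.3 Proof of Lemma 3

Deleting a sink preserves both properties. Suppose $v$ is locally removable. The factors containing $x_v$ are those of $v$ and its children. Their product is a probability kernel for these nodes given $x_{\mathrm{PA}_W(v)}$. Sum out $x_v$ and apply the chain rule along $\prec$. Each child $z$ gets the parent set $\{a\in N:a\prec z\}=\mathrm{PA}_{W\setminus v}(z)$, which proves the Markov property. Each child has at most $s$ parents in $W$, so by induction it is not heavy.

A heavy node is thus deleted only as a sink, and it receives its true parents. The output clearly has the skeleton of $G$.

Every child of a removable node $v$ is adjacent to all other neighbors of $v$, and all its parents in $W$ lie in $N\cup v$. So the v-structures of $G[W]$ that involve $v$ are exactly the triples $a\to v\leftarrow b$ with $a,b\in N$ nonadjacent. The same holds in the output restricted to $W$. Two DAGs with the same skeleton and v-structures are Markov equivalent (Verma and Pearl, 1990). ∎

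### B.4 Proof of Lemma 4

Choose $k+1$ parents $i_1,\dots,i_{k+1}$ of $v$ other than $z$, and set
$$D=\partial_{i_1}\cdots\partial_{i_{k+1}}\sigma(F).$$

**Step 1: $D$ is rarely small.** Fix $x$, and let $x^*$ be $x$ with the coordinates $z,i_1,\dots,i_{k+1}$ set to one. Define $D_0=D(x)$ and $D_m=\rho^{-1}\,dD_{m-1}/d\theta_{i_mv}$. Only one term of the finite difference survives all these derivatives, so
$$D_{k+1}=\sigma^{(k+1)}(f_v(x^*)).$$

As a function of $y=e^{\rho\theta_{i_mv}}\in[1/e,e]$, the quantity $D_{m-1}$ is rational. Unless it vanishes identically, it has at most $M=(k+1)2^{k+2}\le L^{O(1)}$ complex zeros and poles. Except with probability $L^{O(1)}\gamma$, the point $y$ is at distance at least $\gamma$ from all of them. The logarithmic derivative then gives
$$|D_m|\le(eM/\gamma)|D_{m-1}|.$$
This inequality is trivial if $D_{m-1}$ vanishes identically.

Next, $\sigma^{(k+1)}=Q(\sigma)$ for a polynomial $Q$ of degree $k+2$ with leading coefficient $\pm(k+1)!$. On the event $|f_v(x^*)|\le\Lambda$, the variable $\sigma(f_v(x^*))$ has density at most $L^{O(1)}$. If it is at distance at least $\gamma$ from the roots of $Q$, then $|D_{k+1}|\ge\gamma^{k+2}$. With $\eta=\gamma^{2k+3}(eM)^{-k-1}$, we conclude that
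$$\Pr_\theta\big(|f_v(x^*)|\le\Lambda,\ |D(x)|<\eta\big)\le L^{O(1)}\gamma .$$

The law of $X_N$ does not depend on $\theta_{\cdot v}$. Take $\gamma=L^{-c}$ for a large universal $c$. By Fubini and Markov, except with probability $L^{-4}$ over $\theta$, the set of such $x$ has $P$-probability at most $1/4$. For regular $\theta$, Lemma 1 gives $P(|f_v(X^*)|>\Lambda)\le1/4$. Hence $\|D\|\ge\eta/2\gtrsim1$.

**Step 2: values that admit a rival cluster together.** Fix all coordinates except $\theta_{zv}$. Take two values $t<t'$ that are regular, satisfy $\|D\|\ge\eta/2$, and admit rivals $g$ and $g'$. Let $F$ refer to $t$, and put
$$\Delta=\rho(t'-t),\qquad H=\bar g+\mathrm{sp}(F),\qquad H'=\bar g'+\mathrm{sp}(F+\Delta).$$
On $\{X_z=1\}$ we have $P(X_v=0\mid X_N)=e^{-\mathrm{sp}(F)}$. So the statistic in (2) at $t$ equals
$$\mathbb E[X_ze^{-H}\varphi]-\mathbb E[(1-X_v)(1-X_z)\varphi].$$
Neither the law of $X_N$ nor the second term depends on $\theta_{zv}$.

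Take $\varphi=H'-H$. At either value, $\varphi$ is within $O^*(\delta)$ in norm of a combination of test functions whose absolute coefficients sum to $O^*(1)$. Subtracting the two statistics gives
$$\mathbb E[X_z(e^{-H}-e^{-H'})(H'-H)]\lesssim\delta .$$
Outside an event of probability $O^*(\zeta)$, both $H$ and $H'$ are at most $2\Lambda+3$. Lemma 1 then yields $\|H'-H\|\lesssim\sqrt\delta$. By Taylor's theorem,
$$\|g'-g+\Delta\,\sigma(F)\|\lesssim\sqrt\delta+\Delta^2.$$
The operator $\partial_{i_1}\cdots\partial_{i_{k+1}}$ annihilates $g'-g$, so $\Delta\|D\|\lesssim\sqrt\delta+\Delta^2$.

There is therefore $\Delta_0\gtrsim1$ such that $t'-t\le\Delta_0$ implies $t'-t\lesssim\sqrt\delta$. Covering $[-1,1]$ by $O^*(1)$ intervals of length $\Delta_0$ finishes the proof. ∎

### B.5 Proof of Theorem 1

We show that, at every $W$ in the canonical sequence, the algorithm accepts exactly the removable nodes, each with its neighbor set. The algorithm then follows that sequence, and Lemma 3 applies.

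**Regression and sampling errors.** First enlarge the class to contain all functions of at most $s$ variables. To do so, also fit a table on each such set of variables and select by held-out squared loss. This changes the required accuracy polynomially and the cost by a factor $K^{O(1)}$.

Let $q_a^W=P(X_a=1\mid X_{\mathrm{PA}_W(a)})$. By Lemma 3, it either equals $q_a$ or involves at most $s-1$ variables, so it lies in the enlarged class. Let $w_a$ be the reciprocal of $q_a^W$ after clipping to $I$.

Call $\mathrm{Reg}(a,C)$ *well specified* if $C$ contains $\mathrm{PA}_W(a)$ and no descendant of $a$ in $G[W]$. Call $\mathrm{Reg}^b(a,C)$ well specified if this holds for $C\cup b$. By Definition 2 and Lemma 1, with probability at least $1-\zeta$ such a call returns a function within $O^*(\zeta)$ of $w_a$, respectively $w_a^{b\to0}$. Lemma 1(b) also gives
$$T_a(w_a,\varphi)=O^*(\zeta) \tag{4}$$
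whenever $\varphi=O^*(1)$ involves only nondescendants of $a$ in $G[W]$.

There are $O(p^5)$ calls and $O^*(1)$ estimated quantities. Since small cells have probability $\gtrsim1$, rejection sampling and Hoeffding's inequality give the stated cost. Except with probability $O^*(\zeta)$, all estimates are accurate and all well-specified calls succeed.

**Anchors.** If $x_i=0$, then $P(x)$ does not depend on any $\theta_{ij}$. So every output of $\mathrm{Reg}^i$ with fixed arguments, and every conditional probability given $X_i=0$, is a valid anchor for edges leaving $i$. We assign an independent, unlimited sample stream to each potential call in advance, so its output is defined whether or not the call is made.

Below we apply Lemma 2 to $O^*(1)$ fixed choices of nodes, sets and anchors. Part (a) is used with $\delta\lesssim\alpha$, and part (b) with $\delta\lesssim\epsilon$. The total failure probability is
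$$O^*(\alpha+\epsilon/\beta^2+\zeta)\le1/(2L).$$
From now on, assume that $\theta$ is regular and that none of these failures occurs.

**Three dependence bounds.**

- (D1) For each edge $i\to a$ in $G[W]$, $\|\partial_iw_a\|\ge3\alpha$.
- (D2) For each edge $i\to a$ and $|C|\le s$, $\Gamma(a,i\mid C)\ge2\alpha$.
- (D3) Let $i\to z$, let $a\prec z$ with $a\ne i$, and let $C$ consist of fewer than $s$ other predecessors of $z$. If $\Gamma(a,z\mid C)\ge\alpha/2$, then $\Gamma(a,i\mid C\cup z)\ge3\epsilon$.

In each case the witness is the anchor itself. For (D1), take $u=w_a^{i\to0}$. By (4), $|T_a(u,X_i)|\le\|\partial_iw_a\|+O^*(\zeta)$, so Lemma 2(a) applies. For (D2), take $u=1/P(X_a=1\mid X_C,X_i=0)$, for which $|T_a(u,X_i)|\lesssim\Gamma(a,i\mid C)$.

For (D3), take $u=1/P(X_a=1\mid X_{C\cup z},X_i=0)$. If (D3) fails, then $u$ is pointwise within $O^*(\epsilon)$ of $1/P(X_a=1\mid X_{C\cup z})$. It follows that $|T_a(u,\partial_zu)|\lesssim\epsilon$ and $\|\partial_zu\|\gtrsim\alpha$, so that $\|\partial_zu\|\ge\beta$. Lemma 2(b) excludes this.

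**The local test is sound.** Suppose $v$ passes with $N$. By (L1) and (D2), $N$ contains all neighbors of $v$ in $G[W]$.

We claim that $\mathrm{PA}_W(z)\subseteq N\cup v$ for each $z\in N$ with $z\succ v$. Otherwise, take the last $z$ that fails, and a parent $i\in W\setminus(N\cup v)$. Factor the law of $X_{N\cup\{v,i\}}$ along $\prec$. The factors after $z$ do not involve $x_i$, so they cancel from the odds ratio of $v$ and $i$. Hence
$$\Gamma(v,i\mid N)=\Gamma(v,i\mid\{a\in N:a\preceq z\}).$$
The right side is at least $3\epsilon$ by (L2) and (D3), contradicting (L1).

Now suppose $z\in N$ is not adjacent to $v$. The two are independent given the parents in $W$ of the later one. Those parents lie in $N\setminus z$, contradicting (L2). So $N$ is the neighbor set.

Finally, suppose a child $z$ and an earlier $a\in N$ are nonadjacent. They are independent given $\mathrm{PA}_W(z)$, which contains $v$ and lies in $N\cup v$. This contradicts (L3). Thus $v$ is locally removable.

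**The local test is complete.** Let $v$ be locally removable with neighbor set $N$. Then $N$ is its Markov blanket in $G[W]$, which gives (L1). The bound (D2) gives (L2), and also (L3) for adjacent pairs.

Nonadjacent $a,b\in N$ are both parents of $v$. The last node $z$ of $C\cup v$ is $v$ or a child of $v$, so it is a common child of $a$ and $b$. Applying (D2) to $a\to z$ and then (D3) to $b\to z$, with conditioning set $(C\cup v)\setminus z$, gives (L3).

**The closure test.** If $v$ is a sink of $G[W]$, then (D1) gives $N=\mathrm{PA}_W(v)$, and all calls in this test are well specified. By (4), $v$ passes exactly when it is heavy.

Suppose instead that a non-sink $v$ passes, and let $z$ be the last node of $U$. We show that
$$\mathrm{PA}_W(v)\subseteq N,\qquad z\ne v,\qquad \mathrm{PA}_W(z)\subseteq U. \tag{5}$$

- A parent $i\in W\setminus U$ of $v$ is excluded by (C2), (C3) and Lemma 2(a), with anchor $u_i$.
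- If $z=v$, then $\mathrm{Reg}(v,N)$ is well specified, so $w$ is close to $w_v$. The node $v$ has a child $i\in W\setminus U$, and $w_v$ does not depend on $\theta_{vi}$. This is excluded by (C3) and Lemma 2(a), with anchor $w_v$.
- A parent $i\in W\setminus U$ of $z$ is excluded by (C1)–(C3) and Lemma 2(b), with anchor $u_i$.

**The head test accepts heavy sinks.** Here $U=\mathrm{PA}(v)\cup v$ is a fixed set. Condition (H1) follows from (4).

For (H2), the weight $\bar w_{z,b}$ is within $O^*(\zeta)$ of
$$A_z\big(w_v^{b\to0},\,1/\mathrm{Reg}^b(z,U\setminus\{z,b\})\big).$$
This is a valid anchor for $b\to v$, so Lemma 2(a) gives $|T_v(\bar w_{z,b},X_b)|>2\alpha$.

For (H3), use $r$ as its own anchor. The first row of the table is excluded by Lemma 2(a) for $b\to v$. In the second row, $r$ is trained only on predecessors of $v$, so Lemma 2(a) applies to $a\to v$. The third row is excluded by Lemma 2(b) for $b\to v$.

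**The head test rejects non-sinks.** Suppose a non-sink $v$ passes both tests, so that (5) holds. We first record a consequence of (H3).

> (∗) Let $U'$ be one of the sets in (H3), and let $a$ be its last node. Then $\mathrm{PA}_W(a)$ is not a proper subset of $U'\setminus a$.

Otherwise, choose $b\in U'\setminus(\mathrm{PA}_W(a)\cup a)$, taking $b=v$ if possible. The call in the table is well specified, so $r$ is within $O^*(\zeta)$ of $w_a$, and its balance condition holds by (4). In the third row, our choice of $b$ means that $v$ is a parent of $a$, so (D1) supplies the condition on $\|\partial_vr\|$. Thus $(a,b)$ is separated, contradicting (H3).

By (5) and (∗), $\mathrm{PA}_W(z)=U\setminus z$. Since $|N|>s$, the node $z$ is heavy, and $\mathrm{PA}(z)=U\setminus z$. Averaging over $X_z$ gives
$$T_v(\bar w_z,\varphi)=T_v(w,\varphi)+O^*(\zeta) \tag{6}$$
for every $\varphi=O^*(1)$ that involves only $x_{N\setminus z}$.

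Let $b$ be the last node of $U\setminus z$. We claim that $\mathrm{PA}_W(b)\subseteq U$. For $b=v$ this is part of (5), so suppose $b\ne v$.

The weight $\bar w_{z,b}$ is within $O^*(\zeta)$ of $\bar w_z^{b\to0}$, because both regressions of $z$ are well specified. If $\|\partial_b\bar w_z\|<\beta$, then (6) and (C3) give
$$|T_v(\bar w_{z,b},X_b)|\le\beta+O^*(\epsilon)<\alpha/2,$$
contradicting (H2). Hence $\|\partial_b\bar w_z\|\ge\beta$. Also, (6) and (H1) give $|T_v(\bar w_z,\partial_b\bar w_z)|\lesssim\epsilon$.

Suppose $b$ has a parent $i\in W\setminus U$. The function $A_z(u_i,q_z)$ is a valid anchor for $i\to b$, since $q_z$ does not depend on $\theta_{ib}$. By (C2) and Lemma 1, $\bar w_z$ is anchored at it with $\delta\lesssim\epsilon$. Moreover, $\bar w_z$ involves only nodes $\preceq b$, and $v\prec b$. Lemma 2(b) excludes this, which proves the claim.

Now (∗), applied to $U\setminus z$, gives $\mathrm{PA}_W(b)=U\setminus\{z,b\}$. This set has at least $s$ elements, whereas a node that has lost a parent retains at most $s-1$. So $\mathrm{PA}(b)=U\setminus\{z,b\}$. The edge $b\to z$ is therefore covered and enters a heavy node, contrary to the hypothesis. This completes the proof of correctness.

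**Minimality.** Fix an edge $i\to j$, a set $C$ of other nodes, and a value of $X_C$. The probability $P(X_j=1\mid X_C,X_i=0)$ is constant in $\theta_{ij}$. By (3), $P(X_j=1\mid X_C,X_i=1)$ is strictly increasing in $\theta_{ij}$. So almost surely no adjacent pair is conditionally independent given any set. Every DAG to which $P$ is Markov then contains the skeleton of $G$. ∎

### B.6 Proof of Theorem 2

Each $q_a^W$ has a logit of degree at most $k$ with coefficients at most $L^2$. For a node that has lost a parent, this holds because its logit involves at most $k$ variables and is bounded by $\Lambda$, so its coefficients are at most $2^k\Lambda\le L^2$.

The logistic loss on this class is convex, and its dimension, diameter and Lipschitz constant are $K^{O(1)}$. Its excess risk is a Kullback–Leibler divergence. By Pinsker's inequality, logistic regression satisfies Definition 2 with cost $(K/\eta)^{O(1)}$.

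In Section B.5, the covered-edge condition was used only for the head test. It remains to analyze the new head test, whose $O^*(1/\epsilon)$ estimates are all accurate except with probability $O^*(\zeta/\epsilon)$.

Suppose a non-sink $v$ passes the closure test, and take $z$ as in (5). The call $\mathrm{Reg}^v(z,N\setminus z)$ is well specified. Its target logit $f$ lies in $[-\Lambda,\Lambda]$ outside an event of probability $O^*(\zeta)$. Where it does, since $g=O^*(1)$,
$$|g-\bar g|\le|g-f|\lesssim|\sigma(g)-\sigma(f)|.$$
Thus $\|g-\bar g\|=O^*(\zeta)$. The balance conditions in (2) follow from (4), so $v$ is rejected.

Suppose a heavy sink $v$ is rejected because of a parent $z$. We have $\|\ell-f_v^{z\to1}\|=O^*(\zeta)$, and $\mathrm{sp}$ is 1-Lipschitz. So the fitted polynomial is a rival in the sense of Lemma 4, with $\delta\lesssim\epsilon$. A union bound over pairs $(v,z)$ bounds the probability of this by $p^2L^{-4}+O^*(\sqrt\epsilon)$. Together with the earlier failure events, the total is at most $1/L$. ∎

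### B.7 Proof of Proposition 1

The absolute logit of $P(X_i=1\mid X_{-i})$ equals $|\log(P(X^{\oplus i})/P(X))|$. Put $\Delta_j=f_j(X^{\oplus i})-f_j(X)$. Since $0\le\mathrm{sp}''\le1/4$,
$$\log\frac{P(X^{\oplus i})}{P(X)}=(1-2X_i)f_i(X)+\sum_j\Delta_j(X_j-q_j)-\kappa,\qquad 0\le\kappa\le\lambda^2/8.$$
The sum is a martingale along $\prec$. Let $t=\frac13\log L$. By the Markov and Azuma–Hoeffding inequalities, the absolute logit is at most $2t+\lambda^2/8$ except with probability
$$L^3e^{-t^2/\lambda^2}+2e^{-2t^2/\lambda^2}.$$
For large $C$, this probability is at most $\zeta$, and $2t+\lambda^2/8\le\log(L-1)$. ∎
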